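\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\se}[1]{\llbracket #1 \rrbracket}
\newcommand{\ent}{\models_{\mathsf{SE}}}
\newcommand{\eqv}{\equiv_{\mathsf{SE}}}
\newcommand{\pand}{\mathbin{\dot\wedge}}
\newcommand{\por}{\mathbin{\dot\vee}}

\title{A Short Proof of the Representation Theorem\\
for Semantic Rule Updates Based on SE-Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SE-models give answer-set programs a monotonic semantics in which Katsuno and
Mendelzon's update postulates can be expressed. Slota and Leite proved that,
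over a finite set of atoms, a rule update operator satisfies these postulates
exactly when it is characterised by a faithful and organised partial order
assignment or, equivalently, by a semi-faithful and organised preorder
assignment. Their proof compares SE-interpretations in pairs. This is delicate
because a pair need not be the set of SE-models of any program.

We give a shorter proof of the same theorem, with all three equivalent
conditions and no additional assumptions. To each SE-interpretation we attach
the largest set from which the operator selects it, and we obtain the order by
comparing these sets under inclusion. The resulting relation is visibly
transitive and irreflexive, so no transitive closure and no induction over
chains of comparisons is needed.
\end{abstract}

\section{Introduction}

Answer-Set Programming \cite{GL88} represents knowledge by rules with default
negation. When the world described by such rules changes, the program has to
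be updated, and one would like general principles that say how.

In Classical Logic, principles of this kind are provided by the AGM postulates
for revision \cite{AGM85} and by the postulates of Katsuno and Mendelzon (KM)
for update \cite{KM91}. The latter come with a representation theorem: the
operators that obey them are those that replace each model of the knowledge
base by the closest models of the update, closeness being given by a partial
order.

These postulates fit poorly with the non-monotonic answer-set semantics
\cite{EFST02}. They can, however, be formulated using SE-models
\cite{Turner03}, which are monotonic and capture strong equivalence
\cite{LPV01}. Delgrande et al.\ \cite{DSTW08} did so for revision. Slota and
Leite \cite{SL14} did so for update and proved a counterpart of the KM
representation theorem. They also showed, by a separate short argument, that
no such operator respects both support and fact update, which led them to
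richer semantics in later work \cite{SL17}. We know of no other proof of their
representation theorem.

The difficulty in that theorem is that a program with the SE-model $(I,J)$
also has the SE-model $(J,J)$. An operator therefore cannot in general be asked
to choose between just two SE-interpretations. Slota and Leite deal with this by
defining a pairwise relation with three clauses and taking its transitive
closure. An induction over chains and several case analyses show that the
closure represents the operator. A further argument converts semi-faithful
preorders into faithful partial orders.

In this paper we replace that construction. For a fixed basic program to be
updated, let $R(Y)$ be the largest set of SE-models from which the operator
selects $Y$, or the empty set if $Y$ is never selected. We put
\[
  Z \prec Y \quad\text{if and only if}\quad
  R(Y) \subsetneq R(Z) \ \text{ and } \ Z \notin R(Y).
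\]
This is a strict partial order for trivial reasons, and a few lines show that
it represents the selection. The argument uses no property of
SE-interpretations except that the sets defined by programs form a finite
family that contains the empty set and is closed under union.

Several ingredients have a history. The conditions we extract from the
postulates are standard in choice theory. When \emph{every} non-empty finite
set is available for choice, they characterise selection by a strict partial
order, by a theorem of Schwartz \cite{Schwartz76} that builds on Sen
\cite{Sen71}; see \cite{BD22} for a modern proof. In that literature $R(Y)$ is
the set of alternatives to which $Y$ is revealed preferred. The shape of our
order, and the use of a union to find a dominating element, are adapted from
the preferential models of Kraus, Lehmann and Magidor \cite{KLM90}. They order
pairs consisting of a world and a formula for which it is normal, whereas we
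keep just one set for each element, the largest. Models with one state per
world were studied for classical languages in \cite{Freund93,PU00}. On
restricted domains, Danilov \cite{Danilov21} decomposes choice functions on
the ideals of a poset into unions of elementary ones, and Falakh, Rudolph and
Sauerwald \cite{FRS22} show that in logics with disjunction, revision can be
represented by total preorders. None of these results is assumed below.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:updates} states
the postulates and the theorem. Section~\ref{sec:orders} constructs the order
and proves the one lemma we need. Section~\ref{sec:conclusion} compares the
two proofs. The derivation of the theorem from the lemma is in
Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Orders}

A \emph{preorder} is a reflexive and transitive relation, a \emph{partial
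order} is an antisymmetric preorder, and a \emph{strict partial order} is an
irreflexive and transitive relation. The \emph{strict part} of a preorder
$\leq$ is the strict partial order $<$ that holds between $x$ and $y$ when
$x \leq y$ and $y \nleq x$. Conversely, the reflexive closure of a strict
partial order is a partial order whose strict part is the given relation.

We write $\min(M,<)$, or $\min(M,\leq)$, for the set of $y \in M$ such that no
$z \in M$ satisfies $z < y$. Since a strictly descending sequence in a finite
set must stop, the following holds for finite $M$:
\begin{equation}
  \label{eq:descent}
  \text{if } y \in M \setminus \min(M,\leq),
  \text{ then } z < y \text{ for some } z \in \min(M,\leq).
\end{equation}

\subsection{Logic Programming}

As in \cite{SL14}, the set $\mathcal{A}$ of atoms is finite throughout, and
its subsets are called \emph{interpretations}. A \emph{program} is a set of
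rules
\[
  H^+ ; {\sim} H^- \leftarrow B^+ , {\sim} B^-
  \qquad (H^+, H^-, B^+, B^- \subseteq \mathcal{A}).
\]
We write $J \models P$ if the interpretation $J$ satisfies all rules of $P$
classically, reading heads as disjunctions, bodies as conjunctions and $\sim$
as negation. The \emph{reduct} $P^J$ contains $H^+ \leftarrow B^+$ for each
rule of $P$ with $H^- \subseteq J$ and $B^- \cap J = \emptyset$.

\begin{definition}[SE-models \cite{Turner03}]
Let $\mathcal{X}$ be the set of pairs $(I,J)$ with
$I \subseteq J \subseteq \mathcal{A}$, called \emph{SE-interpretations}. The
set of \emph{SE-models} of a program $P$ is
\[
  \se{P} = \{ (I,J) \in \mathcal{X} \mid J \models P \text{ and } I \models P^J \}.
\]
We write $P \ent Q$ for $\se{P} \subseteq \se{Q}$ and $P \eqv Q$ for
$\se{P} = \se{Q}$.
\end{definition}

\begin{definition}[Well-defined sets and basic programs \cite{DSTW08,SL14}]
For $X = (I,J)$ put $X^* = (J,J)$. A set $M \subseteq \mathcal{X}$ is
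\emph{well-defined} if it is closed under $X \mapsto X^*$. A program is
\emph{basic} if its set of SE-models has the form $\{X, X^*\}$.
\end{definition}

Observe that $X^{**} = X^*$ and that unions and intersections of well-defined
sets are well-defined. The only fact about programs that we need is the
following standard one, which is also taken as background in \cite{SL14}.

\begin{proposition}[Sets defined by programs \cite{DSTW08}]
\label{prop:definable}
The sets of the form $\se{P}$ are exactly the well-defined subsets of
$\mathcal{X}$.
\end{proposition}

\begin{proof}
We recall the countermodel construction (cf.\ \cite{CF07}). Each $\se{P}$ is
well-defined because $J \models P$ implies $J \models P^J$. For the converse,
associate with $(I,J) \in \mathcal{X}$ the rule
\[
  (J \setminus I) ; {\sim}(J \setminus I)
  \leftarrow I , {\sim}(\mathcal{A} \setminus J).
\]
If $I \neq J$, the only SE-interpretation that this rule excludes is $(I,J)$.
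If $I = J$, it excludes exactly those with second component $J$. So a
well-defined set $M$ is defined by the rules associated with the members of
$\mathcal{X} \setminus M$.
\end{proof}

For each well-defined $M$ we fix a program $\|M\|$ whose set of SE-models is
$M$. We also fix arbitrary binary operations $\pand$ and $\por$ on programs
such that $\se{P \pand Q} = \se{P} \cap \se{Q}$ and
$\se{P \por Q} = \se{P} \cup \se{Q}$.

\section{Semantic Rule Updates and Their Representation}
\label{sec:updates}

The postulates, definitions and theorem in this section are those of Slota and
Leite \cite{SL14}. A \emph{rule update operator} $\oplus$ maps any two
programs $P$, $U$ to a program $P \oplus U$. The postulates, in which $P$,
$Q$, $U$, $V$ range over all programs, are:
\begin{itemize}
  \item[(P1)] $P \oplus U \ent U$.
  \item[(P2)] $P \ent U$ implies $P \oplus U \eqv P$.
  \item[(P3)] $\se{P \oplus U}$ is non-empty whenever $\se{P}$ and $\se{U}$ are.
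  \item[(P4)] $P \eqv Q$ and $U \eqv V$ imply $P \oplus U \eqv Q \oplus V$.
  \item[(P5)] $(P \oplus U) \pand V \ent P \oplus (U \pand V)$.
  \item[(P6)] $P \oplus U \ent V$ and $P \oplus V \ent U$ imply
    $P \oplus U \eqv P \oplus V$.
  \item[(P7)] $(P \oplus U) \pand (P \oplus V) \ent P \oplus (U \por V)$
    whenever $P$ is basic.
  \item[(P8)] $(P \por Q) \oplus U \eqv (P \oplus U) \por (Q \oplus U)$.
\end{itemize}

On the constructive side, each SE-interpretation is equipped with an order
that expresses closeness to it.

\begin{definition}[Order assignment]
A \emph{preorder assignment} gives a preorder $\leq^X$ on $\mathcal{X}$ for
each $X \in \mathcal{X}$. It is a \emph{partial order assignment} if every
$\leq^X$ is a partial order. It \emph{characterises} $\oplus$ if, for all
programs $P$ and $U$,
\begin{equation}
  \label{eq:char}
  \se{P \oplus U} = \bigcup_{X \in \se{P}} \min(\se{U}, \leq^X).
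\end{equation}
\end{definition}

Given an assignment, we use the abbreviation
\[
  \mu_X(M) = \min(M, \leq^X) \cup \min(M, \leq^{X^*}).
\]

\begin{definition}[Faithful, semi-faithful and organised assignments]
A preorder assignment is
\begin{itemize}
  \item \emph{faithful} if $X <^X Y$ for all $X$ and all $Y \neq X$;
  \item \emph{semi-faithful} if, for all $X$,
    \begin{itemize}
      \item[(S1)] every $Y \notin \{X, X^*\}$ satisfies $X <^X Y$ or
        $X^* <^X Y$, and
      \item[(S2)] $X^* \leq^X X$ implies $X \leq^X X^*$, that is,
        $X^* <^X X$ fails;
    \end{itemize}
  \item \emph{organised} if $\mu_X(M) \cap \mu_X(N) \subseteq \mu_X(M \cup N)$
    for all $X$ and all well-defined $M$, $N$.
\end{itemize}
\end{definition}

We can now state the result to be proved.

\begin{theorem}[Representation theorem for rule updates \cite{SL14}]
\label{thm:main}
For a rule update operator $\oplus$ over a finite set of atoms, the following
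are equivalent:
\begin{itemize}
  \item[a)] $\oplus$ satisfies (P1)--(P8).
  \item[b)] Some semi-faithful and organised preorder assignment characterises
    $\oplus$.
  \item[c)] Some faithful and organised partial order assignment characterises
    $\oplus$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Orders Generated by Choice Functions}
\label{sec:orders}

Updating a fixed basic program amounts to selecting some of the SE-models of
the update. We study such selections on their own, without reference to
programs.

\begin{definition}[Coherent choice function]
Let $S$ be a finite set and $\mathcal{D}$ a family of subsets of $S$ that
contains $\emptyset$ and is closed under union. A \emph{choice function} on
$\mathcal{D}$ assigns to each $M \in \mathcal{D}$ a set $f(M) \subseteq M$,
which is non-empty if $M$ is. It is \emph{coherent} if, for all
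$M, N \in \mathcal{D}$:
\begin{itemize}
  \item[(C1)] $M \subseteq N$ implies $f(N) \cap M \subseteq f(M)$;
  \item[(C2)] $f(N) \subseteq M \subseteq N$ implies $f(M) \subseteq f(N)$;
  \item[(C3)] $f(M) \cap f(N) \subseteq f(M \cup N)$.
\end{itemize}
\end{definition}

In choice theory these are Sen's $\alpha$, the Aizerman condition and Sen's
$\gamma$. They will come from (P5), (P6) and (P7), respectively.

\begin{definition}[Order generated by a choice function]
For a choice function $f$ on $\mathcal{D}$ and $y, z \in S$, put
\[
  R(y) = \bigcup \{ M \in \mathcal{D} \mid y \in f(M) \},
\]
and let $z \prec y$ hold if and only if $R(y) \subsetneq R(z)$ and
$z \notin R(y)$.
\end{definition}

\begin{lemma}
\label{lem:choice}
If $f$ is a coherent choice function on $\mathcal{D}$, then $\prec$ is a
strict partial order on $S$ and $f(M) = \min(M, \prec)$ for every
$M \in \mathcal{D}$.
\end{lemma}

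\begin{proof}
The strict inclusion makes $\prec$ irreflexive. If $w \prec z \prec y$, then
$R(y) \subsetneq R(z) \subsetneq R(w)$ and $w \notin R(z)$, so $w \prec y$.

If $y \in f(M)$, then $M \subseteq R(y)$, so no $z \in M$ satisfies
$z \prec y$.

Now let $y \in M \setminus f(M)$. We must find $z \in M$ with $z \prec y$.
Being a finite, possibly empty, union of members of $\mathcal{D}$, the set
$R(y)$ belongs to $\mathcal{D}$, and (C3) gives
\begin{equation}
  \label{eq:largest}
  y \in f(R(y)) \quad \text{whenever } R(y) \neq \emptyset.
\end{equation}
If $M \subseteq R(y)$, then \eqref{eq:largest} and (C1) would give
$y \in f(M)$. Hence $N = M \cup R(y)$ properly contains $R(y)$.

Suppose that $f(N) \subseteq R(y)$. As $f(N) \neq \emptyset$,
\eqref{eq:largest} applies, and (C2) yields $y \in f(R(y)) \subseteq f(N)$.
But then $N \subseteq R(y)$, a contradiction. So there is some
$z \in f(N) \setminus R(y)$. This $z$ lies in $M$, and
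$R(y) \subsetneq N \subseteq R(z)$. Thus $z \prec y$.
\end{proof}

The next example shows why plain pairwise comparison fails on well-defined
sets, and how the inclusion in the definition of $\prec$ avoids the problem.
It is not used in the proof.

\begin{example}[Pairwise comparison]
Let $S = \{W, Y, Z, Z^*\}$ consist of four distinct SE-interpretations with
$W = W^*$ and $Y = Y^*$. On the well-defined subsets of $S$, let $f$ select the
minimal elements of the strict partial order whose only comparisons are
$W < Z$ and $Z^* < Y$. Say that one element \emph{beats} another if the first
is selected, and the second is not, from the least well-defined set containing
both. We have
\[
  f(\{W, Z, Z^*\}) = \{W, Z^*\}, \quad
  f(\{Y, Z, Z^*\}) = \{Z, Z^*\}, \quad
  f(\{W, Y\}) = \{W, Y\}.
\]
So $W$ beats $Z$ and $Z$ beats $Y$, yet no order representing $f$ can put $W$
below $Y$. The second comparison is spurious, since $Y$ is really rejected by
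$Z^*$. On the other hand,
\[
  R(W) = R(Z^*) = S, \qquad R(Z) = \{Y, Z, Z^*\}, \qquad R(Y) = \{W, Y\}.
\]
Since $R(Y) \nsubseteq R(Z)$, the spurious comparison is absent from $\prec$,
which consists of exactly $W \prec Z$ and $Z^* \prec Y$.
\end{example}

To obtain an order assignment from an operator, it now suffices to apply
Lemma~\ref{lem:choice} to each basic program $\|\{X, X^*\}\|$ and to move $X$
to the bottom of the resulting order.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the representation theorem of \cite{SL14} in its original
generality. The main saving comes from Lemma~\ref{lem:choice}. It takes the
place of the three-clause relation, its transitive closure, and the two lemmas
and the proposition that relate this closure to the operator. Nowhere does it
distinguish between $Y = Y^*$ and $Y \neq Y^*$.

A second saving is that the lemma delivers a partial order at once. We can
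therefore prove the implications in the order
a)~$\Rightarrow$~c)~$\Rightarrow$~b)~$\Rightarrow$~a), where the middle step
is immediate, and we never have to convert an arbitrary semi-faithful
assignment into a faithful one. The remaining steps follow \cite{KM91,SL14}:
splitting a program by (P8), placing $X$ at the bottom of its own order, and
checking the postulates against \eqref{eq:char}.

Finally, the proof uses only that $\mathcal{X}$ is finite, that $X^{**} = X^*$
and that the definable sets are those closed under $*$. For classical
interpretations with $X^* = X$, semi-faithful means faithful and every
assignment is organised. The same argument thus also proves the representation
theorem of Katsuno and Mendelzon over a finite set of atoms.

\appendix

\section{Proofs: Representation Theorem}
\label{app:proofs}

Throughout this appendix, $M$ and $N$ denote well-defined subsets of
$\mathcal{X}$.

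\begin{proposition}
\label{prop:ac}
Every rule update operator $\oplus$ that satisfies (P1)--(P8) is characterised
by a faithful and organised partial order assignment.
\end{proposition}

\begin{proof}
For $X \in \mathcal{X}$, let $B_X = \|\{X, X^*\}\|$ and
$f_X(M) = \se{B_X \oplus \|M\|}$. By (P4), $f_X(\se{U}) = \se{B_X \oplus U}$
for every program $U$. By (P1) and (P3), $f_X$ is a choice function on the
family of well-defined sets. It satisfies (C1) by (P5), and (C3) by (P7). If
$f_X(N) \subseteq M \subseteq N$, then also $f_X(M) \subseteq N$, so (P6) gives
$f_X(M) = f_X(N)$; this is (C2). Lemma~\ref{lem:choice} therefore provides a
strict partial order $\prec_X$ on $\mathcal{X}$ with
$f_X(M) = \min(M, \prec_X)$ for all $M$.

For all programs $P$ and $U$ we have
\begin{equation}
  \label{eq:split}
  \se{P \oplus U} = \bigcup_{X \in \se{P}} f_X(\se{U}).
\end{equation}
Indeed, if $\se{P} = \emptyset$, both sides are empty by (P2). Otherwise $P$
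has the same SE-models as the disjunction of the finitely many $B_X$ with
$X \in \se{P}$, and (P4) and (P8) apply. From \eqref{eq:split} with $P = B_X$,
and from (P2), we obtain respectively
\begin{equation}
  \label{eq:facts}
  f_{X^*}(M) \subseteq f_X(M),
  \qquad\text{and}\qquad
  f_X(M) = \{X, X^*\} \ \text{ if } X \in M.
\end{equation}

Let $\leq^X$ be the partial order on $\mathcal{X}$ that has $X$ as its least
element and whose strict part agrees with $\prec_X$ on
$\mathcal{X} \setminus \{X\}$. This assignment is faithful, and
\[
  \min(M, \leq^X) =
  \begin{cases}
    \{X\}  & \text{if } X \in M, \\
    f_X(M) & \text{if } X \notin M.
  \end{cases}
\]
In both cases $\min(M, \leq^X) \subseteq f_X(M)$, by \eqref{eq:facts}. We claim
that
\begin{equation}
  \label{eq:mu}
  \mu_X(M) = f_X(M).
\end{equation}
If $X \in M$, then $X^* \in M$ and both sides equal $\{X, X^*\}$. If
$X \notin M$, then $\min(M, \leq^X) = f_X(M)$, while
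$\min(M, \leq^{X^*}) \subseteq f_{X^*}(M) \subseteq f_X(M)$. This proves
\eqref{eq:mu}.

By \eqref{eq:mu}, condition (C3) for the functions $f_X$ says that the
assignment is organised. Substituting \eqref{eq:mu} into \eqref{eq:split} gives
\eqref{eq:char}, because $\se{P}$ contains $X^*$ along with $X$.
\end{proof}

\begin{proposition}
\label{prop:ba}
Every rule update operator $\oplus$ that is characterised by a semi-faithful
and organised preorder assignment satisfies (P1)--(P8).
\end{proposition}

\begin{proof}
Postulates (P1), (P4) and (P8) can be read off \eqref{eq:char}. For the others,
put $M = \se{U}$ and $N = \se{V}$.
\begin{itemize}
  \item[(P2)] Suppose $\se{P} \subseteq M$ and let $X \in \se{P}$. Then
    $X, X^* \in M$, so (S1) gives
    $\min(M, \leq^X) \subseteq \{X, X^*\} \subseteq \se{P}$. If $X$ were not
    minimal in $M$, then \eqref{eq:descent} would force $X^* <^X X$, against
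    (S2). So $X \in \min(M, \leq^X) \subseteq \se{P}$, and the union in
    \eqref{eq:char} equals $\se{P}$.

  \item[(P3)] A non-empty finite set has a minimal element under any preorder.

  \item[(P5)] For every $X$ we have
    $\min(M, \leq^X) \cap N \subseteq \min(M \cap N, \leq^X)$.

  \item[(P6)] Let $X \in \se{P}$. The hypotheses give
    $\min(M, \leq^X) \subseteq N$ and $\min(N, \leq^X) \subseteq M$. Take
    $Y \in \min(M, \leq^X)$, so that $Y \in N$. If $Y$ were not minimal in $N$,
    then \eqref{eq:descent} would yield $Z <^X Y$ with
    $Z \in \min(N, \leq^X) \subseteq M$, which is impossible. Hence
    $\min(M, \leq^X) \subseteq \min(N, \leq^X)$, and equality follows by
    symmetry.

  \item[(P7)] If $\se{P} = \{X, X^*\}$, then by \eqref{eq:char} the postulate
    reads $\mu_X(M) \cap \mu_X(N) \subseteq \mu_X(M \cup N)$. This holds
    because the assignment is organised. \qedhere
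\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:ac} shows that a) implies c), and
Proposition~\ref{prop:ba} shows that b) implies a). Finally, c) implies b)
because every faithful assignment is semi-faithful: (S1) is immediate, and
(S2) holds since $X \leq^X X^*$.
\end{proof}

\end{document}
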